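\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sR}{\hat{\sigma}^2_{\mathrm{R}}}
\newcommand{\sP}{\hat{\sigma}^2_{\mathrm{R}+}}

\title{A short proof for difference-based variance estimators\\
with repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
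In this paper, we give a short, self-contained proof of the main theorem of
Lee and Chan (2026) on noise variance estimation with repeated measurements.
One observation about runs of consecutive data gives both the required
difference order and the number of difference statistics that carry any trend.
One covariance sum then controls the variance.
The resulting bounds are explicit and hold in finite samples.
They give the stated rates for every fixed difference order, and for growing
orders under a normalization that the original proof uses implicitly.
An example shows that the bias rate can fail for growing orders without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a design point is observed several times, contrasts among its responses
are free of the regression function. A difference-based variance estimator that
uses such contrasts can therefore have a very small bias.
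\citet{LC2026} constructed an estimator of this kind, and determined its
difference order, bias and variance. We show that their result has a brief
elementary proof.

Let $0\le X^\star_1<\cdots<X^\star_n\le 1$ be design points, where $X_k^\star$
is observed $s(k)\ge1$ times. Put $S(a,b)=\sum_{k=a}^b s(k)$ and $N=S(1,n)$.
Listing the data in increasing order of the covariate, we write
\begin{equation}\label{eq:model}
  Y_t=g(X_t)+\epsilon_t \qquad (t=1,\ldots,N).
\end{equation}
The noises are independent and identically distributed with mean zero, variance
$\sigma^2>0$, third moment $\mu_3$, and
$\lambda_4=\E(\epsilon_t^4)/\sigma^4<\infty$.
A difference-based estimator of order $m$ averages the squares of normalized
contrasts of $m+1$ consecutive responses.

Without repetitions, such estimators were developed by \citet{R1984},
\citet{GSJ1986} and \citet{HKT1990}, and their finite-sample errors were
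compared by \citet{SGW1993} and \citet{DMW1998}.
Repeated measurements were treated by \citet{DMTZ2015}.
\citet{LC2026} obtained bias correction of any order $r$ by combining
differencing within and between groups of tied observations.
Their main result, Theorem~4.3, states that this is possible once $m$ reaches an
explicit threshold $m_{\min}$, and gives the order of the bias and an expansion
of the variance.
Their proof is the only earlier one known to us. It treats leading,
non-leading and boundary difference statistics in turn, counts the biased
statistics for three types of design, and then bounds five matrix expressions in
the variance formula of \citet{SGW1993}.

This article makes three contributions.
First, we replace the combinatorial part of that proof by one observation: a run
of consecutive indices can cut a group only at its two ends.
Second, we replace the five matrix estimates by one sum of covariances, and
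obtain explicit constants.
Third, we make explicit a normalization that matters when $m$ grows, show that
it cannot simply be dropped, and show that it is not needed for balanced designs
with $m=m_{\min}$.

The estimator, the threshold and the idea of counting the biased statistics are
due to \citet{LC2026}. The other tools are standard.
Independence of non-overlapping difference statistics is used to bound a
variance in, e.g., \citet{BL2007}. Reading a difference statistic as an
interpolation error goes back to \citet{GSJ1986}; see \citet{AL2026} for a
recent use. No result of these papers is assumed in our proofs.

The article proceeds as follows.
\S~\ref{sec:diff} defines the estimator, and \S~\ref{sec:theory} states the
results. \S~\ref{sec:ext} discusses the minimality of $m_{\min}$ and a
permutation-averaged estimator. Appendix~\ref{sec:proofs} contains the proofs.

\section{Differencing with repeated design points}\label{sec:diff}

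We recall the construction of \citet[\S~3]{LC2026}.
Let $r\ge0$ and $1\le m<N$ be integers.
We call $\G_k=\{t:X_t=X_k^\star\}$ a \emph{group} and
$W_i=\{i,\ldots,i+m\}$ a \emph{window} $(i=1,\ldots,N-m)$.
The nonempty sets $W_i\cap\G_k$ are the \emph{cells} of $W_i$.
Let there be $m(i)+1$ of them, with design points
$x_{i,0}<\cdots<x_{i,m(i)}$. Define
\[
  \J=\{i: W_i \text{ has a cell with exactly one element}\}.
\]
Given coefficients with $\sum_{j=0}^m d_{i,j}^2=1$, the $i$th difference
statistic is
\[
  D_i=\sum_{j=0}^m d_{i,j}Y_{i+j}=D_i^g+D_i^\epsilon,
  \qquad
  D_i^g=\sum_{k=0}^{m(i)}e_{i,k}\,g(x_{i,k}),
  \qquad
  D_i^\epsilon=\sum_{j=0}^m d_{i,j}\epsilon_{i+j},
\]
where the \emph{cell sum} $e_{i,k}$ is the sum of those $d_{i,j}$ for which
$X_{i+j}=x_{i,k}$. The statistic $D_i$ is called repetitional-bias-corrected if
its coefficients meet the following requirement.

\begin{assumption}[Intra-group and inter-group differencing]\label{ass:d}
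(a) If $i\notin\J$, all cell sums $e_{i,k}$ are zero.
(b) If $i\in\J$, then $e_{i,k}=d^\star_{i,k}/c_i$, where $c_i>0$ and
$(d^\star_{i,0},\ldots,d^\star_{i,m(i)})$ is a unit vector such that
$\sum_k d^\star_{i,k}\,p(x_{i,k})=0$ for every polynomial $p$ of degree at
most $r$.
\end{assumption}

Part (b) is the local differencing constraint used in the proof of
\citet[Theorem~4.3]{LC2026}. Their global sequences also satisfy it when $r=0$
or the points $X_k^\star$ are equally spaced. The estimator is
\begin{equation}\label{eq:est}
  \sR=\frac{1}{N-m}\sum_{i=1}^{N-m}D_i^2=\frac{Y^\T AY}{N-m},
  \qquad A=(a_{t,u})=V^\T V,
\end{equation}
where the $(N-m)\times N$ matrix $V$ has entries $V_{i,i+j}=d_{i,j}$
$(j=0,\ldots,m)$ and zeros elsewhere.

The threshold is $m_{\min}=1$ for $r=0$. For $r\ge1$, it is
$m_{\min}=\max(\mathcal{S}_1\cup\mathcal{S}_2)$, where
\begin{align*}
  \mathcal{S}_1&=\Big\{S(a,a+r-1)+1:\ 1\le a\le n-r+1,\
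      \min_{a\le k\le a+r-1}s(k)>1\Big\},\\
  \mathcal{S}_2&=\Big\{S(a,a+r):\ 1\le a\le n-r,\
      \min_{a\le k\le a+r-1}s(k)=1\Big\}.
\end{align*}
If $n\le r$, then $m_{\min}$ is undefined or equals $N+1$. Hence the condition
$m_{\min}\le m<N$ entails $n\ge r+1$.

\section{Theory}\label{sec:theory}

All moments are conditional on the design. Let $S_n$ be the number of groups of
size one, and let
\[
  \Delta=\max_{k<n}(X^\star_{k+1}-X^\star_k),\qquad
  M=\max_i m(i),\qquad
  K=\frac{\max_{0\le x\le1}|g^{(r+1)}(x)|}{(r+1)!}.
\]
For $i\in\J$, let $\rho_i$ be the sum of $|e_{i,0}|,\ldots,|e_{i,m(i)}|$ with
the $r+1$ largest terms omitted, and let $\rho=\max_{i\in\J}\rho_i$.
We take $\rho=0$ if $\J$ is empty and $\Delta=0$ if $n=1$. Finally, put
\[
  \kappa=2n+(m+1)S_n,\qquad \eta=K\rho\,(M\Delta)^{r+1},
\]
and $\theta(A,\lambda_4)=2\tr(A^2)+(\lambda_4-3)\tr\{A\Diag(A)\}$, where
$\Diag(A)$ is the diagonal part of $A$.
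The next theorem covers balanced and unbalanced designs alike.

\begin{theorem}\label{thm:main}
Suppose that $g^{(r+1)}$ is continuous on $[0,1]$ and $m_{\min}\le m<N$.
Then $m(i)\ge r+1$ for all $i\in\J$, and every $D_i$ can be chosen
repetitional-bias-corrected. For every such choice,
\begin{gather}
  0\le\Bias(\sR)\le\frac{\kappa\eta^2}{N-m},\label{eq:bias}\\
  \left|\Var(\sR)-\frac{\sigma^4\theta(A,\lambda_4)}{(N-m)^2}\right|
  \le\frac{4(2m+1)\kappa\eta\,(\sigma^2\eta+|\mu_3|)}{(N-m)^2}.\label{eq:var}
\end{gather}
\end{theorem}

The bounds reflect that at most $\kappa$ of the terms $D_i^g$ are nonzero, that
each is at most $\eta$ in absolute value, and that each window meets at most
$2m+1$ windows. The asymptotic statement follows by substitution.

\begin{corollary}[Theorem~4.3 of \citealp{LC2026}]\label{cor:LC}
Fix $r$, $g$ and the noise distribution.
Suppose that Assumption~\ref{ass:d} and the conditions of
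Theorem~\ref{thm:main} hold, that $\Delta=O_p(n^{-1})$, and that $M$ is bounded.
For any fixed $m$,
\begin{align}
  \Bias(\sR)&=O_p\left(\frac{n^{-2r-1}+n^{-2r-2}S_nm}{N-m}\right),
      \label{eq:biasrate}\\
  \Var(\sR)&=\frac{\sigma^4\theta(A,\lambda_4)}{(N-m)^2}
      +O_p\left\{\frac{n^{-r}m+n^{-r-1}S_nm^2}{(N-m)^2}\right\}.
      \label{eq:varrate}
\end{align}
The same conclusions hold when $m$ varies with the design, whether or not $n$
diverges, provided that $\rho=O_p(1)$. This is the case if
(a) $m$ is bounded, or
(b) $\max_{i\in\J}c_i^{-1}=O_p(1)$, or
(c) the design is balanced and $m=m_{\min}$.
\end{corollary}

For fixed $m$, Corollary~\ref{cor:LC} is the theorem of \citet{LC2026} with no
added hypothesis. For growing $m$, condition (b) is absent from their statement
but is used in their proof, at the step
$\sum_k d^\star_{i,k}g(x_{i,k})/c_i=O(n^{-r-1})$.
The following example shows that Assumption~\ref{ass:d} alone does not give
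\eqref{eq:biasrate} for growing $m$, so any proof needs some further condition
there.

\begin{example}\label{eg:counter}
Let $X_k^\star=k/n$ and $s(k)=q\ge2$ for all $k$, where $n\ge2(r+2)$.
Let $g(x)=x^{r+1}$ and $m=(r+2)q$.
Then $m\ge m_{\min}=rq+1$, $M=r+2$ and $S_n=0$.
For each $a\le n-r-2$, one window consists of $\G_a,\ldots,\G_{a+r+1}$ and a
single further index. Give that index the coefficient zero, and give each index
in $\G_{a+k}$ the coefficient
\[
  (-1)^{r+1-k}\binom{r+1}{k}(qC)^{-1/2}\quad(k=0,\ldots,r+1),
  \qquad\text{where } C=\binom{2r+2}{r+1}.
\]
The squares sum to one, and the cell sums are proportional to the weights of the
$(r+1)$th forward difference. So Assumption~\ref{ass:d}(b) holds with
$c_i=q^{-1/2}$, and $D_i^g=(q/C)^{1/2}(r+1)!\,n^{-r-1}$.
Choose any admissible coefficients in the other windows. Then
\[
  \Bias(\sR)=\frac{\sum_i(D_i^g)^2}{N-m}
  \ge q\,\frac{\{(r+1)!\}^2}{2C}\,\frac{n^{-2r-1}}{N-m},
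\]
which violates \eqref{eq:biasrate} as $q\to\infty$.
Since $\rho^2\le m+1$ always, \eqref{eq:bias} has the correct order in this
example.
\end{example}

\section{Extensions and discussion}\label{sec:ext}

First, the threshold is minimal, as \citet{LC2026} assert.
Let $n>r\ge1$. Each element of $\mathcal{S}_1\cup\mathcal{S}_2$ is the length of
a run of indices that meets $r+1$ groups, one of them in a single index.
For $\mathcal{S}_1$, take $r$ whole groups and an adjacent index; for
$\mathcal{S}_2$, take $r+1$ whole groups.
If $m<m_{\min}$, the longest such run contains a window $W_i$ through that
single index. Then $i\in\J$ and $m(i)\le r$.
A polynomial of degree at most $r$ can take arbitrary values at
$x_{i,0},\ldots,x_{i,m(i)}$, so Assumption~\ref{ass:d}(b) has no solution.

Second, the argument also gives Theorem~4.4 of \citet{LC2026}.
It concerns the average $\sP$ of $\sR$ over all permutations of the responses
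within groups, an instance of the classical symmetrization of \citet{H1946}.
We have $\sP=Y^\T\bar AY/(N-m)$, where $\bar A=(\bar a_{t,u})$ is the average of
$P^\T AP$ over the corresponding permutation matrices $P$. Let
\[
  \mathcal{A}_n=\sum_t(a_{t,t}-\bar a_{t,t})^2,\qquad
  \mathcal{B}_n=\sum_{t\ne u}(a_{t,u}-\bar a_{t,u})^2 .
\]
These agree with the quantities so named by \citet{LC2026}. To see this, apply
the identity $\sum_{a=1}^h(z_a-\bar z)^2=(2h)^{-1}\sum_{a,b=1}^h(z_a-z_b)^2$ on
each orbit of index pairs $(t,u)$.

\begin{proposition}\label{prop:perm}
(i) Under the conditions of Corollary~\ref{cor:LC}, with $m$ fixed or
$\rho=O_p(1)$,
\[
  \Var(\sP)=\Var(\sR)
  -\frac{\sigma^4\{(\lambda_4-1)\mathcal{A}_n+2\mathcal{B}_n\}}{(N-m)^2}
  +O_p\left\{\frac{n^{-r}m+n^{-r-1}S_nm^2}{(N-m)^2}\right\}.
\]
(ii) If $n=1$, $1\le m<N$ and Assumption~\ref{ass:d} holds, then $\sP$ is the
sample variance of $Y_1,\ldots,Y_N$.
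\end{proposition}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

(Windows) Every cell of a window, other than the first and the last, is a whole
group. Therefore
\begin{equation}\label{eq:key}
  \text{a one-element cell is a group of size one, the first cell, or the last
  cell.}
\end{equation}
A group of size one lies in at most $m+1$ windows.
If the first cell of $W_i$ has one element, then $i$ ends a group.
If the last cell has one element, then $i+m$ starts a group.
Hence $|\J|\le(m+1)S_n+2n=\kappa$.

Next, let $i\in\J$ and suppose that $m(i)\le r$.
Since $|W_i|\ge2$ and some cell has one element, we have $m(i)\ge1$, so $r\ge1$.
Choose $1\le a\le n-r$ with $W_i\subseteq\G_a\cup\cdots\cup\G_{a+r}$.
\begin{itemize}
\item If one of $s(a),\ldots,s(a+r-1)$ equals $1$, then
  $|W_i|\le S(a,a+r)\in\mathcal{S}_2$.
\item If none does and $|W_i\cap\G_{a+r}|\le1$, then
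  $|W_i|\le S(a,a+r-1)+1\in\mathcal{S}_1$.
\item Otherwise, all $r+1$ groups and the last cell have at least two elements.
  By \eqref{eq:key}, the first cell has one element, so
  $|W_i|\le S(a+1,a+r)+1\in\mathcal{S}_1$.
\end{itemize}
Thus $m+1=|W_i|\le m_{\min}$, a contradiction. So $m(i)\ge r+1$ for all
$i\in\J$.

Assumption~\ref{ass:d} can now be met in every window.
For $i\in\J$, part (b) imposes $r+1$ homogeneous linear equations on at least
$r+2$ unknowns. Take a unit solution and place its entries on one index from
each cell. For $i\notin\J$, place $2^{-1/2}$ and $-2^{-1/2}$ on two indices of
one cell. In both cases, set the remaining coefficients to zero.

\medskip\noindent
(Bias) Take any coefficients satisfying Assumption~\ref{ass:d}.
Then $D_i^g=0$ for $i\notin\J$.
For $i\in\J$, let $p$ be the polynomial of degree at most $r$ that interpolates
$g$ at the $r+1$ points $x_{i,k}$ whose terms are omitted from $\rho_i$; call
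them $z_0,\ldots,z_r$. The Lagrange remainder formula gives
$|g(x)-p(x)|\le K\prod_{h=0}^r|x-z_h|\le K(M\Delta)^{r+1}$ on
$[x_{i,0},x_{i,m(i)}]$. As the cell sums annihilate $p$,
\[
  |D_i^g|=\Big|\sum_k e_{i,k}\{g(x_{i,k})-p(x_{i,k})\}\Big|
  \le\rho_iK(M\Delta)^{r+1}\le\eta .
\]
Since $\E(D_i^2)=\sigma^2+(D_i^g)^2$ and $|\J|\le\kappa$, we obtain
\eqref{eq:bias}.

\medskip\noindent
(Variance) Let $L=\sum_iD_i^gD_i^\epsilon$ and
$Q=\sum_i(D_i^\epsilon)^2=\epsilon^\T A\epsilon$, so that
\begin{equation}\label{eq:split}
  (N-m)\sR=\sum_i(D_i^g)^2+2L+Q .
\end{equation}
The variables $\epsilon_t^2$ and $\epsilon_t\epsilon_u$ $(t<u)$ are pairwise
uncorrelated, which gives
\begin{equation}\label{eq:varQ}
  \Var(Q)=\sigma^4\Big\{(\lambda_4-1)\sum_ta_{t,t}^2
     +2\sum_{t\ne u}a_{t,u}^2\Big\}=\sigma^4\theta(A,\lambda_4).
\end{equation}
The rest of the variance of \eqref{eq:split} is
\begin{equation}\label{eq:rest}
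  4\E(L^2)+4\E(LQ)
  =4\sum_{i,j}D_i^g\Big[D_j^g\,\E(D_i^\epsilon D_j^\epsilon)
     +\E\{D_i^\epsilon(D_j^\epsilon)^2\}\Big].
\end{equation}
A term vanishes if $i\notin\J$. It also vanishes if $|i-j|>m$, because
$D_i^\epsilon$ has mean zero and is then independent of $D_j^\epsilon$.
At most $(2m+1)\kappa$ terms remain. The rows of $V$ are unit vectors, so
\[
  |\E(D_i^\epsilon D_j^\epsilon)|\le\sigma^2,\qquad
  |\E\{D_i^\epsilon(D_j^\epsilon)^2\}|
  =\Big|\mu_3\sum_tV_{i,t}V_{j,t}^2\Big|\le|\mu_3| .
\]
Each remaining term is thus at most $\eta(\sigma^2\eta+|\mu_3|)$ in absolute
value, which proves \eqref{eq:var}. \qed

\subsection{Proof of Corollary \ref{cor:LC}}

If $\rho=O_p(1)$, then $\eta=O_p(n^{-r-1})$. Substituting this and
$\kappa\le2(n+S_nm)$ into \eqref{eq:bias} and \eqref{eq:var} gives
\eqref{eq:biasrate} and \eqref{eq:varrate}.
By the Cauchy--Schwarz inequality,
\[
  \rho_i\le\sum_j|d_{i,j}|\le(m+1)^{1/2}
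  \qquad\text{and}\qquad
  \rho_i\le\sum_k|d^\star_{i,k}|/c_i\le(M+1)^{1/2}/c_i .
\]
This covers fixed $m$ and cases (a) and (b).

In case (c), let $q$ be the common group size, so that $m=rq+1$.
A window with $r+3$ or more cells would have at least $(r+1)q+2>m+1$ elements.
Hence $W_i$ has exactly $r+2$ cells for each $i\in\J$, and
$\rho_i=\min_k|e_{i,k}|$. This is at most $1$, because the sum over a
one-element cell is a single coefficient $d_{i,j}$. \qed

\subsection{Proof of Proposition \ref{prop:perm}}

(i) Permutations within groups fix the vector $(g(X_t))_{t=1}^N$.
So \eqref{eq:split} holds for $\sP$ with $L$ and $Q$ replaced by their
permutation averages $\bar L$ and $\bar Q=\epsilon^\T\bar A\epsilon$.
The matrix $\bar A$ replaces each entry of $A$ by the mean over its orbit, and
no orbit mixes diagonal and off-diagonal entries.
Applying \eqref{eq:varQ} to both matrices therefore gives
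\[
  \Var(Q)-\Var(\bar Q)=\sigma^4\{(\lambda_4-1)\mathcal{A}_n+2\mathcal{B}_n\}.
\]
We have already bounded \eqref{eq:rest}, so only $\E(\bar L^2)$ and
$\E(\bar L\bar Q)$ remain. By convexity and exchangeability,
$\E(\bar L^2)\le\E(L^2)\le(2m+1)\kappa\sigma^2\eta^2$.
As $\bar Q$ is invariant under the permutations,
\[
  \E(\bar L\bar Q)=\E(L\bar Q)
  =\mu_3\sum_{i\in\J}D_i^g\sum_{t\in W_i}V_{i,t}\,\bar a_{t,t}.
\]
The group $\G_k$ meets at most $s(k)+m$ windows, so
$0\le\bar a_{t,t}\le1+m/s(k)$ for $t\in\G_k$.
Summing over the cells of $W_i$ gives
$\sum_{t\in W_i}\bar a_{t,t}\le m+1+(M+1)m$.
Hence $|\E(\bar L\bar Q)|\le|\mu_3|(M+3)m\kappa\eta$.
Both bounds are $O_p(n^{-r}m+n^{-r-1}S_nm^2)$.

(ii) If $n=1$, then $\bar A$ is invariant under all permutations, so it is a
linear combination of the identity $I$ and $1_N1_N^\T$, where $1_N$ is the
vector of ones. Also $\bar A1_N=0$ and $\tr(\bar A)=N-m$. Therefore
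$\bar A/(N-m)=(I-1_N1_N^\T/N)/(N-1)$. \qed

\end{document}
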